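# CONVERGENCE OF DENSITIES IN FIXED-POINT ALGORITHMS FOR WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the fixed-point scheme for Wasserstein barycenters have densities, and the stochastic version of Chen, Neufeld, and Xiang provides them in closed form. We ask whether these densities converge. For the exact scheme we prove that they converge in $L^1$ whenever the measures converge weakly, assuming only that the inputs are absolutely continuous with finite second moments. The reason is that each step contracts the entropy stored in fine-scale oscillations by an explicit factor. We derive non-asymptotic rates at regular fixed-points, and a global Kullback–Leibler contraction for a class of Gaussian inputs. For the stochastic scheme, the answer depends on the order in which its parameters are chosen. If the smoothing is chosen before the sample size, the same conclusion holds. In the opposite order the densities can fail to converge, and the iterates can become asymptotically singular.

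**Keywords:** Wasserstein barycenter, fixed-point iteration, total variation, entropy, shape-constrained regression

## 1. INTRODUCTION

When several probability distributions are aggregated, one often needs the density of the aggregate, for instance to form likelihood ratios or highest-density regions. An approximation can be accurate in Wasserstein distance and still be useless for these purposes. We study this issue for the standard iterative method for barycenters.

**Definition 1.1** (Barycenter and $G$-operator [1, 3]). *Fix weights $w_1,\dots,w_K>0$ with sum one, and let $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ be measures in $\mathcal P_{2,\mathrm{ac}}$, the absolutely continuous probability measures on $\mathbb R^d$ with finite second moments. Their barycenter is the minimizer of $V(\rho):=\sum_k w_k\mathcal W_2(\rho,\nu_k)^2$. With $T^\rho_\nu$ denoting the optimal transport (OT) map from $\rho$ to $\nu$, set*
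$$G(\rho)=G_{\boldsymbol\nu}(\rho):=\Big[\sum_k w_kT^\rho_{\nu_k}\Big]\sharp\rho\qquad\forall\rho\in\mathcal P_{2,\mathrm{ac}}.$$

**Theorem 1.2** ([3, Theorem 3.1, Proposition 3.3, Theorem 3.6]). *The operator $G$ maps $\mathcal P_{2,\mathrm{ac}}$ into itself, and*
$$V(G(\rho))+\mathcal W_2(\rho,G(\rho))^2\le V(\rho).\tag{1.1}$$
*If some $\nu_k$ has a bounded density, then every orbit $\mu_{t+1}=G(\mu_t)$ is $\mathcal W_2$-precompact, and its accumulation points are fixed-points of $G$.*

Chen, Neufeld, and Xiang [8] replace the OT maps by smoothed shape-constrained estimators and obtain an almost sure version of this convergence. Their estimators are diffeomorphisms. If $\bar T_{t+1}$ is their average, the iterates $\widehat\rho_t$ therefore have positive, locally Hölder densities, given by [8, (3.1)]:
$$f_{\widehat\rho_{t+1}}\big(\bar T_{t+1}(x)\big)=\frac{f_{\widehat\rho_t}(x)}{\det\nabla\bar T_{t+1}(x)}.\tag{1.2}$$
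In [8], this formula serves only to show that the next iteration is well defined. The limit also has a density, so we ask:

> *Do the densities of the iterates converge to the density of the limit?*

We know of no answer even for the exact iteration. No regularity estimate uniform in $t$ is available to provide compactness, and a step can leave arbitrarily fine oscillations almost intact. Our results are as follows.

(i) Near any fixed-point, each step multiplies the entropy stored in fine-scale oscillations at $x$ by at most $1-\alpha(x)$. Here $\alpha(x)>0$ is the weighted average of the smallest eigenvalues of the Jacobians of the OT maps (Theorem 3.5). No smoothness, density bound, or convexity of supports is assumed. The resulting exponential rate in total variation is optimal up to a factor that tends to $2$ as $d\to\infty$ (Proposition 3.7).

(ii) Every weakly convergent subsequence of iterates converges in total variation. This persists for inexact iterations whose maps reproduce the inputs asymptotically in total variation (Theorem 3.6).

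(iii) At a regular fixed-point, geometric convergence in $\mathcal W_2$ implies geometric convergence of the densities (Theorem 3.8). For Gaussian inputs the densities converge from every initial measure. Under a commutation condition, $G$ is then a global Kullback–Leibler contraction towards the barycenter, with a dimension-free constant (Theorem 3.9).

(iv) The Jacobian of the unsmoothed estimator of [8] has only the two extreme permitted eigenvalues, whatever the sample size. As a result, parameter choices that all meet the accuracy requirements of [8] can lead to convergence of (1.2), to its failure, or to total variation error tending to $1$ (Theorem 4.3).

### 1.1. Literature review

*Convergence of barycenter algorithms.* Zemel and Panaretos [24] interpret the iteration as gradient descent, and prove convergence in $\mathcal W_2$ and locally uniform convergence of the associated maps. Tanguy, Delon, and Gozlan [20] treat general costs. Geometric rates are proved in [2, 10] when the inputs and the initial measure are Gaussian, and the revised version [9] of [8] gives sufficient conditions for geometric rates of the stochastic scheme. None of these results controls the densities of non-parametric iterates. Strong convergence is available for penalized problems [7, 11], but the penalty changes the barycenter.

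*Tools for strong convergence.* The closest analytic result is due to De Philippis and Figalli [13]. For densities bounded above and below and a convex target, they show that $L^1$ convergence of both marginals implies strong convergence of the Jacobians. In our problem, strong convergence of one marginal is the conclusion sought. We describe oscillations by Young measures, following Tartar [21], and control them with the determinant inequality of Ball and Barthe [5, 6]. A contraction in a strong sense up to an error in a weak sense is the pattern of Lasota and Yorke [15]. An average of strong convexity constants, analogous to our $\alpha$, appears in the variance inequality of [10]. Cozzi and Santambrogio [12] use entropy to study the sliced Wasserstein flow towards a Gaussian. The estimator in Section 4 goes back to [16, 19].

### 1.2. Organization

Section 2 collects the facts we use. Section 3 proves (i)–(iii), and Section 4 proves (iv).

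## 2. NOTATIONS AND PRELIMINARIES

### 2.1. Notations

The density of $\rho$ is $f_\rho$. We write $\mathrm{Ent}(\rho):=\int f_\rho\log f_\rho$, $\mathrm{KL}$ for the Kullback–Leibler divergence, and
$$\mathrm{TV}(\rho,\mu):=\tfrac12\|f_\rho-f_\mu\|_{L^1}=1-\int\min\{f_\rho,f_\mu\}.$$
Lebesgue measure is $|\cdot|$, and $B_r$ is the closed ball of radius $r$ about the origin. Matrices carry the operator norm and the positive semi-definite order $\preceq$. The class $\mathfrak C_{a,b}$ consists of the $a$-strongly convex functions on $\mathbb R^d$ with $b$-Lipschitz gradient.

For convex $\psi$, we denote the Alexandrov Hessian by $\nabla^2\psi$. It is the density of the absolutely continuous part of the distributional Hessian, whose singular part is positive semi-definite. If two convex functions have the same gradient a.e. on a Borel set, then their Alexandrov Hessians agree a.e. on that set, as one sees at density points. We call this property *locality*.

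### 2.2. Optimal transport

**Theorem 2.1** (Monge–Ampère equation [18, Section 4 and Appendix A], [22, Theorems 2.12 and 4.8]). *Let $\rho,\nu\in\mathcal P_{2,\mathrm{ac}}$. The map $T^\rho_\nu$ is the $\rho$-a.e. unique gradient $\nabla\varphi$ of a convex function that pushes $\rho$ to $\nu$. Let $\psi:=\varphi^*$. For $\rho$-a.e. $x$ and $y=\nabla\varphi(x)$,*
$$\nabla\psi(y)=x,\qquad\nabla^2\psi(y)=\nabla^2\varphi(x)^{-1}\succ0,\qquad f_\rho(x)=f_\nu(y)\det\nabla^2\varphi(x).$$

**Theorem 2.2** (Stability [17]). *Let $\rho^j\to\rho\in\mathcal P_{2,\mathrm{ac}}$ and $\nu^j\to\nu$ weakly, where all measures have finite second moments. Then optimal couplings of $\rho^j$ and $\nu^j$ converge weakly to $[\mathrm{id},T^\rho_\nu]\sharp\rho$.*

In particular, $G_{\boldsymbol\nu}(\rho)$ is jointly weakly continuous in $(\rho,\boldsymbol\nu)\in\mathcal P_{2,\mathrm{ac}}^{K+1}$.

We describe one step by the following *step variables*, where $\psi_k^\rho$ is a convex potential of $T^{\nu_k}_\rho$:
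$$X\sim\rho,\qquad Y_k:=T^\rho_{\nu_k}(X),\qquad H_k:=\nabla^2\psi^\rho_k(Y_k),\qquad X':=\sum_kw_kY_k\sim G(\rho).$$
Theorem 2.1, applied to each OT map and to their average, gives
$$\det H_k=\frac{f_{\nu_k}(Y_k)}{f_\rho(X)},\qquad\det\Big(\sum_kw_kH_k^{-1}\Big)=\frac{f_\rho(X)}{f_{G(\rho)}(X')}\qquad\text{a.s.}\tag{2.1}$$
Concavity of $\det^{1/d}$ then yields (compare [3, Remark 3.2])
$$f_{G(\rho)}(X')^{-1/d}\ge\sum_kw_kf_{\nu_k}(Y_k)^{-1/d}\qquad\text{a.s.}\tag{2.2}$$

## 3. CONVERGENCE OF DENSITIES IN THE FIXED-POINT ITERATION

### 3.1. Settings

Suppose that $T^\rho_{\nu_k}$ is replaced by the gradient $\widehat T_k$ of a smooth, strongly convex function. Then $\widehat T_k$ is the exact OT map from $\rho$ to $\widehat T_k\sharp\rho$. An inexact step is thus an exact step for perturbed inputs, which motivates the following setting.

**Setting 3.1** (Inexact iteration). *Let $\rho_0,\nu_1,\dots,\nu_K\in\mathcal P_{2,\mathrm{ac}}$ and $\rho_{t+1}:=G_{\boldsymbol\nu_t}(\rho_t)$, where $\boldsymbol\nu_t=(\nu_{t,k})_k\in\mathcal P_{2,\mathrm{ac}}^K$ satisfies, for each $k$,*
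$$\sum_t\mathcal W_2(\nu_{t,k},\nu_k)<\infty,\qquad\mathrm{TV}(\nu_{t,k},\nu_k)\to0.$$

The exact iteration is the case $\boldsymbol\nu_t=\boldsymbol\nu$.

**Definition 3.2** (Damping rate). *For a fixed-point $\mu\in\mathcal P_{2,\mathrm{ac}}$ of $G$, write $T_k=\nabla\varphi_k:=T^\mu_{\nu_k}$ and $A_k:=\nabla^2\varphi_k$, and set*
$$\alpha(x):=\sum_kw_k\lambda_{\min}\big(A_k(x)\big).$$

The uniqueness in Theorem 2.1 gives $\sum_kw_kT_k=\mathrm{id}$ $\mu$-a.e. By locality, $\sum_kw_kA_k=I$ $\mu$-a.e. Hence $0<\alpha\le1$ $\mu$-a.e.

### 3.2. Convergence analysis

We need one algebraic and one analytic lemma. The point of the first is that its last term is linear in $H_k$, with positive semi-definite coefficients.

**Lemma 3.3** (Determinant inequality). *Let $A_k,H_k\succ0$ with $\sum_kw_kA_k=I$. Let $0\le\alpha_k\le\lambda_{\min}(A_k)$ and $C_k:=A_k^2-\alpha_kA_k\succeq0$. Then*
$$-\log\det\Big(\sum_kw_kH_k^{-1}\Big)\le\sum_kw_k\alpha_k\log\det(A_kH_k)+\sum_kw_k\operatorname{tr}\big(C_k(H_k-A_k^{-1})\big).$$

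*Proof of Lemma 3.3.* Diagonalize $A_k^{1/2}H_kA_k^{1/2}=\sum_i\lambda_{ki}u_{ki}u_{ki}^{\mathsf T}$ with $(u_{ki})_i$ orthonormal, and put $v_{ki}:=\sqrt{w_k}A_k^{1/2}u_{ki}$. Then
$$\sum_{k,i}v_{ki}v_{ki}^{\mathsf T}=I,\qquad M:=\sum_kw_kH_k^{-1}=\sum_{k,i}\lambda_{ki}^{-1}v_{ki}v_{ki}^{\mathsf T}.$$
For a unit vector $e$, the numbers $\langle v_{ki},e\rangle^2$ sum to one. Concavity of the logarithm gives $-\log\langle e,Me\rangle\le\sum_{k,i}\langle v_{ki},e\rangle^2\log\lambda_{ki}$. Summing over an orthonormal eigenbasis of $M$ yields the Ball–Barthe inequality
$$-\log\det M\le\sum_{k,i}w_k\langle u_{ki},A_ku_{ki}\rangle\log\lambda_{ki}.$$
Split $A_k=\alpha_kI+(A_k-\alpha_kI)$. The first part contributes $w_k\alpha_k\log\det(A_kH_k)$. Since $\log\lambda\le\lambda-1$, the second contributes at most
$$w_k\operatorname{tr}\big((A_k-\alpha_kI)(A_k^{1/2}H_kA_k^{1/2}-I)\big)=w_k\operatorname{tr}\big(C_k(H_k-A_k^{-1})\big).\qquad\square$$

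Below, conditional expectations are taken with respect to regular conditional laws, so global integrability is not required.

**Lemma 3.4** (Averages of oscillating Hessians). *Let $\rho^j\to\rho$ weakly and $\nu^j\to\nu$ in total variation, all in $\mathcal P_{2,\mathrm{ac}}$. Write $\nabla\psi^j=T^{\nu^j}_{\rho^j}$ and $\nabla\psi=T^\nu_\rho$ with convex potentials. Let $Y^j\sim\nu^j$ and*
$$X^j:=\nabla\psi^j(Y^j),\qquad\Gamma^j:=f_{\nu^j}(Y^j),\qquad H^j:=\nabla^2\psi^j(Y^j).$$
*Then $(X^j,Y^j,\Gamma^j,H^j)_j$ is tight, and every subsequential limit in law satisfies*
$$Y\sim\nu,\qquad X=\nabla\psi(Y),\qquad\Gamma=f_\nu(Y),\qquad\mathbb E[H\mid Y]\preceq\nabla^2\psi(Y).$$

*Proof of Lemma 3.4.* Theorem 2.2 gives the assertions about $(X,Y)$. The densities $f_{\nu^j}$ converge to $f_\nu$ in $L^1$, hence in $\nu$-measure. Thus, for bounded Lipschitz $h$,
$$\int h(y,f_{\nu^j}(y))f_{\nu^j}(y)\,\mathrm dy\to\int h(y,f_\nu(y))f_\nu(y)\,\mathrm dy.$$
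So $(\Gamma^j)$ is tight and $\Gamma=f_\nu(Y)>0$.

Fix $L$ with $\rho(B_L)>0$. For large $j$, the function
$$\psi^j_L(y):=\sup_{\|x\|\le L}\big\{\langle x,y\rangle-(\psi^j)^*(x)\big\}$$
is finite, convex, and $L$-Lipschitz. By upper semi-continuity of the subdifferential, it agrees with $\psi^j$ near every point of differentiability at which $\|\nabla\psi^j\|<L$. Therefore, for $e\in\mathbb R^d$ and $0\le h\in C_c^\infty(\mathbb R^d)$,
$$\mathbb E\Big[h(Y^j)\,\mathbb 1_{\{\|X^j\|<L\}}\frac{\langle e,H^je\rangle}{\Gamma^j}\Big]\le\int h\,\langle e,\nabla^2\psi^j_L\,e\rangle\le\int\psi_L^j\,\partial_e^2h.\tag{3.1}$$
The right-hand side is at most $L\|e\|\int|\partial_eh|$. Since $(X^j,Y^j,\Gamma^j)$ is tight, Markov's inequality shows that $(H^j)$ is tight.

Take a subsequence converging in law, and a further one along which $\psi_L^j-\psi_L^j(0)\to\psi_L$ locally uniformly. The integrand on the left of (3.1) is non-negative and lower semi-continuous on $\{\Gamma>0\}$. With $E_L:=\{f_\nu>0,\ \|\nabla\psi\|<L\}$, we obtain
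$$\int_{E_L}h(y)\,\mathbb E\big[\langle e,He\rangle\mid Y=y\big]\,\mathrm dy\le\int\psi_L\,\partial_e^2h.$$
An absolutely continuous measure dominated by $\partial_e^2\psi_L$ is dominated by its absolutely continuous part. Letting $e$ range over a countable dense set gives $\mathbb E[H\mid Y=y]\preceq\nabla^2\psi_L(y)$ for a.e. $y\in E_L$.

Finally, by Skorokhod's theorem we may assume that $(X^j,Y^j)\to(X,Y)$ a.s. On $\{\|X\|<L\}$ we eventually have $X^j\in\partial\psi^j_L(Y^j)$, and hence $X\in\partial\psi_L(Y)$. Thus $\nabla\psi_L=\nabla\psi$ a.e. on $E_L$, and the Hessians agree a.e. there by locality. Let $L\to\infty$. $\square$

In the next theorem the initial measures converge only weakly. For example, they may be nearly atomic.

**Theorem 3.5** (Geometric damping of oscillations). *Let $\nu_1,\dots,\nu_K\in\mathcal P_{2,\mathrm{ac}}$, let $\mu\in\mathcal P_{2,\mathrm{ac}}$ be a fixed-point of $G$, and let $n\in\mathbb N_0$. For each $j$, let*
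$$\rho^j_{s+1}=G_{\boldsymbol\nu^j_s}(\rho^j_s),\qquad s=0,\dots,n,$$
*with all measures in $\mathcal P_{2,\mathrm{ac}}$. Suppose that $\rho^j_0\to\mu$ weakly and that $\nu^j_{s,k}\to\nu_k$ in total variation as $j\to\infty$. Then*
$$\limsup_{j\to\infty}\mathrm{TV}(\rho^j_{n+1},\mu)\le\int\min\bigg\{1,\sqrt{\frac d2\,(1-\alpha)^n\log\frac1\alpha}\bigg\}\,\mathrm d\mu.\tag{3.2}$$

*Proof of Theorem 3.5.* We use four steps.

*Step 1: passing to a limit in law.* Weak continuity of $G$ gives $\rho^j_s\to\mu$ weakly for every $s$. Start from $X_0^j\sim\rho_0^j$, and let $X^j_s,Y^j_{s,k},H^j_{s,k},X^j_{s+1}$ be the successive step variables. Put
$$\Gamma^j_{s,k}:=f_{\nu^j_{s,k}}(Y^j_{s,k}),\qquad U^j_s:=1/f_{\rho_s^j}(X_s^j).$$
For $0\le h\in C_c(\mathbb R^d)$,
$$\mathbb E\big[h(X_s^j)U_s^j\big]\le\int h,\tag{3.3}$$
so $(U^j_s)_j$ is tight. By Lemma 3.4, we can choose a subsequence that realizes the upper limit in (3.2) and along which all these variables converge jointly in law. We denote the limits by dropping $j$.

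We have $Y_{s,k}=T_k(X_s)$, so $X_{s+1}=\sum_kw_kT_k(X_s)=X_s$. Call this common variable $X$. From now on, $A_k$ and $\alpha$ are evaluated at $X$. Since $X$ and $Y_{s,k}$ determine each other, Lemma 3.4 and Theorem 2.1 give
$$\Gamma_{s,k}=\frac{f_\mu(X)}{\det A_k},\qquad\mathbb E[H_{s,k}\mid X]\preceq A_k^{-1}.\tag{3.4}$$

*Step 2: identifying the limiting density ratios.* Let $Q_s:=f_\mu(X)U_s$. Inequality (3.3) passes to the limit and yields $\mathbb E[Q_s\mid X]\le1$. The limit of (2.2), combined with (3.4), gives
$$Q_s^{1/d}\ge\sum_kw_k(\det A_k)^{1/d}\ge\alpha>0\qquad\forall\,1\le s\le n+1.\tag{3.5}$$
The first identity in (2.1) reads $\det H^j_{s,k}=\Gamma^j_{s,k}U^j_s$. In the limit it becomes
$$\det(A_kH_{s,k})=Q_s\qquad\text{for every }k.\tag{3.6}$$
Thus $H_{s,k}\succ0$ for $1\le s\le n$. For these $s$, the second identity in (2.1) also passes to the limit:
$$Q_{s+1}=Q_s\det\Big(\sum_kw_kH_{s,k}^{-1}\Big).\tag{3.7}$$

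*Step 3: contracting the entropy.* For $s\ge1$, define the entropy of the oscillations at $X$ by
$$D_s:=\mathbb E[-\log Q_s\mid X].$$
Jensen's inequality and (3.5) give $0\le D_s\le d\log(1/\alpha)$. Apply Lemma 3.3 with $\alpha_k=\lambda_{\min}(A_k)$. By (3.6) and (3.7),
$$-\log Q_{s+1}\le-(1-\alpha)\log Q_s+\sum_kw_k\operatorname{tr}\big(C_k(H_{s,k}-A_k^{-1})\big).$$
Each $C_k\succeq0$ is a function of $X$, so the last sum has non-positive conditional expectation by (3.4). Hence
$$D_{s+1}\le(1-\alpha)D_s\quad(1\le s\le n),\qquad D_{n+1}\le d(1-\alpha)^n\log(1/\alpha).\tag{3.8}$$

*Step 4: returning to total variation.* For $0\le h\in C_c(\mathbb R^d)$,
$$\int\min\{f_{\rho^j_{n+1}},h\}=\mathbb E\min\{1,h(X^j_{n+1})U^j_{n+1}\}\to\mathbb E\min\{1,h(X)U_{n+1}\}.$$
The left-hand side is $1$-Lipschitz in $h\in L^1$. Letting $h\to f_\mu$ in $L^1$ and a.e. therefore shows that
$$\mathrm{TV}(\rho^j_{n+1},\mu)\to\mathbb E(1-Q_{n+1})_+.$$
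If $Q>0$ and $\mathbb EQ\le1$ under a probability $P$, then $\mathbb E(1-Q)_+\le(\tfrac12\mathbb E[-\log Q])^{1/2}$. This is Pinsker's inequality for $P$ and $Q\cdot P+(1-\mathbb EQ)\delta_*$, where $*$ is an added point. Applying it conditionally on $X$, and using (3.8) and $(1-Q)_+\le1$, proves (3.2). $\square$

**Theorem 3.6** (Convergence of densities). *Under Setting 3.1, the following statements hold.*

*(i) The sequence $(\rho_t)$ is $\mathcal W_2$-precompact, and its accumulation points are fixed-points of $G$ in $\mathcal P_{2,\mathrm{ac}}$.*

*(ii) If $\rho_{t_j}\to\mu$ weakly along a subsequence, then $f_{\rho_{t_j}}\to f_\mu$ in $L^1(\mathbb R^d)$.*

*(iii) If $G$ has a unique fixed-point, then $\rho_t$ converges to the barycenter in total variation.*

*Proof of Theorem 3.6.* The measure $\rho_{t+1}$ is the law of a convex combination of variables with laws $\nu_{t,k}$. The second moments of $(\rho_t)$ are therefore uniformly integrable, which gives precompactness.

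Let $V_t$ be the barycenter functional of $\boldsymbol\nu_t$, and let $e_t:=\max_k\mathcal W_2(\nu_{t,k},\nu_k)$. Then $|\sqrt{V_t}-\sqrt V|\le e_t$. Since $V(\rho_t)$ is bounded, (1.1) for $V_t$ yields a constant $c$ with
$$V(\rho_{t+1})+\mathcal W_2(\rho_t,\rho_{t+1})^2\le V(\rho_t)+ce_t.$$
Summing over $t$ gives
$$\mathcal W_2(\rho_t,\rho_{t+1})\to0.\tag{3.9}$$

By (2.2),
$$\rho_{t+1}(f_{\rho_{t+1}}>L)\le\omega(L):=\sup_s\sum_k\nu_{s,k}(f_{\nu_{s,k}}>L),$$
and $\omega(L)\to0$ as $L\to\infty$, because $L^1$-convergent sequences are uniformly integrable. Every accumulation point $\mu$ thus satisfies $\mu(E)\le L|E|+\omega(L)$ for open $E$, so it is absolutely continuous. Weak continuity of $G$ and (3.9) give $G(\mu)=\mu$. This proves (i).

For (ii), fix $n$. By (3.9), also $\rho_{t_j-n-1}\to\mu$ weakly. Theorem 3.5 bounds $\limsup_j\mathrm{TV}(\rho_{t_j},\mu)$ by the right-hand side of (3.2). As $\alpha>0$ $\mu$-a.e., this bound tends to zero as $n\to\infty$ by dominated convergence.

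In (iii), convergence follows from (i) and (ii). By (1.1), the unique fixed-point has a value of $V$ no larger than that of any initial measure in $\mathcal P_{2,\mathrm{ac}}$. Such measures are $\mathcal W_2$-dense, so it is the barycenter. $\square$

The next example shows that no finite number of steps removes the oscillations in Theorem 3.5.

**Proposition 3.7** (Sharpness). *Let $K=d\ge2$, $w_k=1/d$, and $0<\alpha<1-1/d$. Set*
$$\mu=\mathcal N(0,I),\qquad A_k=\alpha I+(1-\alpha)d\,e_ke_k^{\mathsf T},\qquad\nu_k=A_k\sharp\mu.$$
*Then $\mu$ is a fixed-point with damping rate $\alpha$, and for every $n$ there are sequences as in Theorem 3.5 with*
$$\lim_{j\to\infty}\mathrm{TV}(\rho^j_{n+1},\mu)\ge\frac1{2\pi}\Big(1-\frac{d}{d-1}\alpha\Big)^{n+1}.$$

*Proof of Proposition 3.7.* The first assertion follows from $\sum_kw_kA_k=I$ and $\lambda_{\min}(A_k)=\alpha$. Let $\xi:=d^{-1/2}(1,\dots,1)^{\mathsf T}$ and $c_k:=\langle\xi,A_k^{-1}\xi\rangle\ge\frac{d-1}{d\alpha}$. Then $\kappa:=\sum_kw_k/c_k\le\frac{d\alpha}{d-1}$. For $0\le r\le\frac12$, define
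$$F_r(z):=z+\frac rj\sin(j\langle\xi,z\rangle)\,\xi,\qquad S_{r,k}(x):=A_kx-\frac{x-F_r^{-1}(x)}{c_k}.$$
The Jacobian of $S_{r,k}$ has the form $A_k-m(x)\xi\xi^{\mathsf T}/c_k$ with $-1\le m\le\frac13$. By the Cauchy–Schwarz inequality, $\xi\xi^{\mathsf T}/c_k\preceq A_k$. Hence $S_{r,k}$ is the gradient of a smooth, strongly convex function. Moreover,
$$S_{r,k}(F_r(z))=A_k\Big(z+\frac rj\sin(j\langle\xi,z\rangle)\,v_k\Big),\qquad v_k:=\xi-\frac{A_k^{-1}\xi}{c_k}\perp\xi.$$
The map in parentheses is a volume-preserving shear with displacement $O(1/j)$. By Scheffé's lemma, $S_{r,k}\sharp(F_r\sharp\mu)\to\nu_k$ in total variation.

Since $\sum_kw_kS_{r,k}\circ F_r=F_{(1-\kappa)r}$, the measures $\rho_s^j:=F_{r_s}\sharp\mu$ with $r_s=\frac12(1-\kappa)^s$ satisfy the hypotheses of Theorem 3.5. Finally,
$$1-\mathrm{TV}(F_r\sharp\mu,\mu)=\int\min\big\{f_\mu(z),\ f_\mu(F_r(z))\big(1+r\cos(j\langle\xi,z\rangle)\big)\big\}\,\mathrm dz\to1-\frac r\pi.\qquad\square$$

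### 3.3. Non-asymptotic rates

In this subsection the iteration is exact, and $\mu$ is a fixed-point with $A_k\succeq\alpha_kI$ for constants $\alpha_k>0$. Put
$$\alpha_0:=\sum_kw_k\alpha_k,\qquad C_k:=A_k^2-\alpha_kA_k,\qquad\mathcal E(\rho):=\mathrm{Ent}(\rho)-\mathrm{Ent}(\mu).$$
Take the step variables of $\rho$ and any $Z\sim\mu$ on the same probability space. Lemma 3.3 gives
$$\Xi:=-\log\det\Big(\sum_kw_kH_k^{-1}\Big)-\sum_kw_k\alpha_k\log\det(A_k(Z)H_k)\le\sum_kw_k\operatorname{tr}\big(C_k(Z)(H_k-A_k(Z)^{-1})\big).\tag{3.10}$$
Suppose that the entropies involved are finite. Then $\mathbb E\log\det H_k=\mathrm{Ent}(\nu_k)-\mathrm{Ent}(\rho)$ and $\mathbb E\log\det A_k(Z)=\mathrm{Ent}(\mu)-\mathrm{Ent}(\nu_k)$. Together with (2.1), this gives
$$\mathbb E\,\Xi=\mathcal E(G(\rho))-(1-\alpha_0)\mathcal E(\rho).\tag{3.11}$$

**Theorem 3.8** (Rates at a regular fixed-point). *Let $\gamma\in(0,1]$. Suppose that $\operatorname{supp}(\mu)$ is the closure of a bounded Lipschitz domain on which $f_\mu$ is $\gamma$-Hölder and bounded away from zero. Suppose also that $\varphi_k\in\mathfrak C_{\alpha_k,\Lambda}\cap\mathcal C^{2,\gamma}_{\mathrm{loc}}(\mathbb R^d)$ for all $k$ and some $\Lambda<\infty$. Then there is $c<\infty$ such that every orbit $\mu_{t+1}=G(\mu_t)$ satisfies*
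$$\|f_{\mu_t}-f_\mu\|_{L^2}^2\le c\,(1-\alpha_0)^n+c\max_{t-n\le s\le t}\mathcal W_2(\mu_s,\mu)^{\gamma/6}\qquad\forall\,0\le n<t.$$
*In particular, geometric convergence to $\mu$ in $\mathcal W_2$ implies geometric convergence in $L^2$ and in total variation.*

*Proof of Theorem 3.8.* Constants $c$ depend only on $\mu$, the $\varphi_k$, the weights, and the constants in the hypotheses. Each $T_k$ is bi-Lipschitz. Hence $g_k:=f_{\nu_k}$ is $\gamma$-Hölder and bounded away from zero on $\Omega_k:=T_k(\operatorname{supp}\mu)$, and the $\eta$-neighborhood of $\partial\Omega_k$ has volume $O(\eta)$.

By (2.2), all measures in the range of $G$ have densities at most $L:=\max\{1,\max_k\|g_k\|_\infty\}$. They are supported in a fixed ball $B$, so $\mathcal E$ is bounded on the range of $G$. For $\rho$ in this range and $W:=\mathcal W_2(\rho,\mu)$, we will prove
$$\mathcal E(G(\rho))\le(1-\alpha_0)\mathcal E(\rho)+cW^{\gamma/6},\tag{3.12}$$
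$$\|f_\rho-f_\mu\|_{L^2}^2\le4L\,\mathcal E(\rho)+cW^{\gamma/6}.\tag{3.13}$$
Iterating (3.12) $n$ times and applying (3.13) gives the stated bound, and $n=\lfloor t/2\rfloor$ gives the last assertion. We may assume $0<W\le1$.

*Step 1: comparing the maps.* We use the stability argument of [16]. The function $\varphi_k(x)+\varphi_k^*(y)-\langle x,y\rangle$ lies between $\frac{\alpha_k}2\|x-T_k^{-1}(y)\|^2$ and $\frac\Lambda2\|x-T_k^{-1}(y)\|^2$. Among couplings of $\rho$ and $\nu_k$, its mean is minimized by $(X,Y_k)$. Compare with the coupling obtained by applying $T_k$ to the second coordinate of an optimal coupling of $\rho$ and $\mu$. For $Z_k:=T_k^{-1}(Y_k)\sim\mu$, this gives
$$\mathbb E\|X-Z_k\|^2\le cW^2.\tag{3.14}$$

*Step 2: proving (3.12).* Let $Z:=Z_1$, $\eta:=W^{1/2}$, and $\tau:=W^{\gamma/6}$. For $g\ge0$, write
$$g^\eta(y):=\inf_z\{g(z)+\|y-z\|/\eta\}.$$
This function is $\eta^{-1}$-Lipschitz and satisfies $0\le g^\eta\le g$. Only points with $\|y-z\|\le\eta\|g\|_\infty$ matter in the infimum, so $\|g_k-g_k^\eta\|_{L^1}\le c\eta^\gamma$.

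Let $\Phi_k$ be the product of $g_k^\eta$ and a mollification of $C_k\circ T_k^{-1}$ at scale $\eta$. Then $\Phi_k\succeq0$ is $c\eta^{-1}$-Lipschitz, vanishes outside $\Omega_k$, and satisfies
$$\|\Phi_k-g_k\,C_k\circ T_k^{-1}\|_{L^1}\le c\eta^\gamma.\tag{3.15}$$
Let $E$ be the event that $\|g_k(Y_k)C_k(Z)-\Phi_k(Y_k)\|\le\tau$ for all $k$. By (3.14), (3.15), and Markov's inequality,
$$\mathbb P(E^c)\le c(W^\gamma+\eta^\gamma)/\tau\le c\tau^2.$$
By (2.1), $\Xi\le c+\log_+(1/f_\rho(X))$. The right-hand side has a bounded second moment, since $\rho$ is supported in $B$. Thus $\mathbb E[\Xi\mathbb 1_{E^c}]\le c\tau$.

Because $\rho$ is supported in $B$, we may take $\psi_k^\rho$ to be $c$-Lipschitz on $\mathbb R^d$. Then $\int_{\Omega_k}\operatorname{tr}\nabla^2\psi^\rho_k\le c$, and
$$\begin{aligned}\mathbb E\big[\mathbb 1_E\operatorname{tr}(C_k(Z)H_k)\big]&\le\int_{\Omega_k}\operatorname{tr}\big((\Phi_k+\tau I)\nabla^2\psi^\rho_k\big)\le-\int\langle\operatorname{div}\Phi_k,\nabla\psi_k^\rho\rangle+c\tau\\&\le-\int\langle\operatorname{div}\Phi_k,T_k^{-1}\rangle+c\frac W\eta+c\tau\le\mathbb E\operatorname{tr}\big(C_k(Z)A_k(Z)^{-1}\big)+c\tau.\end{aligned}$$
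The third inequality uses (3.14) and the lower bound on $g_k$. The fourth uses integration by parts and (3.15). Since $\operatorname{tr}(C_kA_k^{-1})$ is bounded, (3.10) yields $\mathbb E[\Xi\mathbb 1_E]\le c\tau$. With (3.11), this proves (3.12).

*Step 3: proving (3.13).* Now let $\eta:=W^{1/3}$ and $\sigma:=\max\{f_\mu^\eta,\eta\}\le L$. Then $\log\sigma$ is $\eta^{-2}$-Lipschitz and $\|\sigma-f_\mu\|_{L^1(B)}\le c\eta^\gamma$. For $0\le f\le L$, strong convexity of $u\log u$ on $[0,L]$ gives
$$J(f):=\int_B\Big(f\log\frac f\sigma-f+\sigma\Big)\ge\frac1{2L}\|f-\sigma\|_{L^2(B)}^2.$$
The integrand is at most $|f-\sigma|\max\{1,\log(L/\eta)\}$, so $J(f_\mu)\le cW^{\gamma/6}$. Also,
$$J(f_\rho)-J(f_\mu)=\mathcal E(\rho)-\int\log\sigma\,\mathrm d(\rho-\mu)\le\mathcal E(\rho)+W\eta^{-2}.$$
Since $\|f_\rho-f_\mu\|_{L^2}^2\le4L(J(f_\rho)+J(f_\mu))$, inequality (3.13) follows. $\square$

We next consider Gaussian inputs with an arbitrary, possibly non-Gaussian, initial measure. Uniqueness of the fixed-point is stated in [8, Remark 3.15] with reference to [3, Section 4], where the iteration is run within the Gaussian family. We need uniqueness in all of $\mathcal P_{2,\mathrm{ac}}$, and so include a proof.

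**Theorem 3.9** (Gaussian inputs). *Let $\nu_k=\mathcal N(0,\Sigma_k)$ with $\Sigma_k\succ0$. Let $\mu=\mathcal N(0,\Sigma)$ be their barycenter [1, Theorem 6.1], so that the matrices $A_k$ are constant and $\Sigma_k=A_k\Sigma A_k$. Take $\alpha_k:=\lambda_{\min}(A_k)$.*

*(i) The measure $\mu$ is the only fixed-point of $G$ in $\mathcal P_{2,\mathrm{ac}}$. Hence every orbit converges to $\mu$ in total variation.*

*(ii) Suppose that $\Sigma$ commutes with every $A_k$, which holds if the barycenter is isotropic or if the $\Sigma_k$ commute. Then*
$$\mathrm{KL}(G(\rho)\,\|\,\mu)\le(1-\alpha_0)\,\mathrm{KL}(\rho\,\|\,\mu)$$
*for every $\rho\in\mathcal P_{2,\mathrm{ac}}$ with $\mathrm{KL}(\rho\,\|\,\mu)<\infty$. Moreover, every orbit satisfies*
$$\mathrm{KL}(\mu_{t+1}\,\|\,\mu)\le(1-\alpha_0)^t\sum_kw_k\log\frac1{\det A_k}\qquad\forall t\in\mathbb N_0.$$

*Proof of Theorem 3.9.* The potential $\psi_k^\rho$ is finite on $\mathbb R^d$, and its gradient lies in $L^2(\nu_k)$. Integrate by parts against the Gaussian density with a cutoff, discard the singular part of the Hessian, and remove the cutoff. This gives
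$$\mathbb E\operatorname{tr}(CH_k)\le\mathbb E\langle X,C\Sigma_k^{-1}Y_k\rangle\qquad\forall\,C\succeq0.\tag{3.16}$$

Let $\rho$ be a fixed-point, so that $X=\sum_kw_kY_k$ and $\sum_kw_kH_k^{-1}=I$. Expanding $(A_k-H_k^{-1})H_k(A_k-H_k^{-1})\succeq0$ gives $A_kH_kA_k\succeq2A_k-H_k^{-1}$. By (3.16) with $C=\Sigma_k$,
$$\mathbb E\|X\|^2\ge\sum_kw_k\mathbb E\operatorname{tr}(\Sigma A_kH_kA_k)\ge\operatorname{tr}\Sigma.$$
At any fixed-point, $V(\rho)=\sum_kw_k\operatorname{tr}\Sigma_k-\mathbb E\|X\|^2$. Hence $V(\rho)\le V(\mu)$, and $\rho=\mu$ by uniqueness of the barycenter [1, Proposition 3.5]. Theorem 3.6 completes the proof of (i).

For (ii), write $q(\rho):=\int\langle x,\Sigma^{-1}x\rangle\,\mathrm d\rho-d$, so that $\mathrm{KL}(\rho\,\|\,\mu)=\mathcal E(\rho)+\frac12q(\rho)$. Put $Z_k:=A_k^{-1}Y_k\sim\mu$ and $M_k:=(A_k-\alpha_kI)\Sigma^{-1}$. By the commutation assumption, $M_k$ is symmetric and positive semi-definite. Thus (3.16) gives
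$$\mathbb E\operatorname{tr}(C_kH_k)\le\mathbb E\langle X,M_kZ_k\rangle\le\tfrac12\mathbb E\langle X,M_kX\rangle+\tfrac12\operatorname{tr}(A_k-\alpha_kI).$$
Since $\sum_kw_kM_k=(1-\alpha_0)\Sigma^{-1}$, equations (3.10) and (3.11) yield
$$\mathcal E(G(\rho))\le(1-\alpha_0)\big(\mathcal E(\rho)+\tfrac12q(\rho)\big).$$
Next, expanding $\sum_kw_k\langle Z_k-X',A_k\Sigma^{-1}(Z_k-X')\rangle\ge0$ gives
$$\langle X',\Sigma^{-1}X'\rangle\le\sum_kw_k\langle Z_k,A_k\Sigma^{-1}Z_k\rangle.$$
The right-hand side has mean $d$, so $q(G(\rho))\le0$ for every $\rho\in\mathcal P_{2,\mathrm{ac}}$. This proves the contraction. Finally, (2.2) and the AM–GM inequality give
$$\mathrm{Ent}(\mu_1)\le\sum_kw_k\mathrm{Ent}(\nu_k)=\mathrm{Ent}(\mu)-\sum_kw_k\log\det A_k,$$
which, with $q(\mu_1)\le0$, bounds $\mathrm{KL}(\mu_1\,\|\,\mu)$ as claimed. $\square$

## 4. DENSITIES GENERATED BY PLUG-IN OT MAP ESTIMATORS

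### 4.1. Preliminaries on the stochastic algorithm

We now take $w_k=1/K$. Let $\mathcal M$ be the class of measures whose support is a compact uniformly convex body with $\mathcal C^2$ boundary, and whose density is positive and Hölder on that support.

For $\mu,\nu\in\mathcal M$, call $(a,b)$ a *valid window* if $0<a\le1$, $a<b<\infty$, and $T^\mu_\nu$ agrees on $\operatorname{supp}(\mu)$ with the gradient of a function in $\mathfrak C_{a,b}$. We include extendability in the definition because smooth convex functions on convex sets need not extend with the same constants [14].

Valid windows exist, and they remain valid when enlarged. Indeed, by Caffarelli's theory (the first assertion of [8, Lemma 3.2]), the potential $\varphi$ is $\mathcal C^2$ on $\operatorname{supp}(\mu)$, with $\lambda I\preceq\nabla^2\varphi\preceq\Lambda I$ for some $0<\lambda\le1\le\Lambda$. There, $u:=\varphi-\frac\lambda4\|\cdot\|^2$ satisfies
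$$u(y)-u(x)-\langle\nabla u(x),y-x\rangle\ge\frac{\lambda}{4\Lambda^2}\|\nabla u(y)-\nabla u(x)\|^2.$$
By [4, Theorem 1.3], such an inequality guarantees a convex extension to $\mathbb R^d$ with Lipschitz gradient.

*The estimators.* Draw $N$ samples from each of $\mu$ and $\nu$, call the former $X_1,\dots,X_N$, and let $\widehat\pi$ be an optimal coupling of the empirical measures. Minimize $\int\|\nabla\varphi(x)-y\|^2\,\mathrm d\widehat\pi$ over $\varphi\in\mathfrak C_{a,b}$, subject to $\|\nabla\varphi(X_i)\|\le u_0(\nu):=\max_{y\in\operatorname{supp}\nu}\|y\|$. The minimizer selected in [8, Theorem 4.7] has gradient
$$\widehat T_\infty(x)=ax+\sum_ip_i(x)g_i,\qquad p(x)\in\operatorname*{arg\,max}_{p\in\Delta}\Big\{\sum_ip_i\big(\langle g_i,x\rangle+v_i\big)-\frac{\|\sum_ip_ig_i\|^2}{2(b-a)}\Big\}.\tag{4.1}$$
Here $\Delta$ is the probability simplex, $g_i=\widehat T_\infty(X_i)-aX_i$, and $v_i\in\mathbb R$.

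There are two smoothed versions $\widehat T_\theta$. The *kernel estimator* is $\Psi_\theta*\widehat T_\infty$, where we take $\Psi_\theta$ to be the density of $\mathcal N(0,\theta^{-2}I)$. The *barrier estimator* adds $\theta^{-1}\sum_i\log p_i$ to the objective in (4.1). Both are gradients of smooth functions in $\mathfrak C_{a,b}$, and both converge uniformly to $\widehat T_\infty$ as $\theta\to\infty$ [8, Theorems 4.8 and 4.10].

*The algorithm.* Let $\nu_k\in\mathcal M$, and let $\widehat\rho_0\in\mathcal P_{2,\mathrm{ac}}$ have a positive, locally Hölder density. Iteration $t$ of [8, Algorithm 2] conditions $\widehat\rho_t$ on a ball $B_{R_t}$ to obtain the output $\widehat\mu_t\in\mathcal M$. It estimates $T^{\widehat\mu_t}_{\nu_k}$ by $\widehat T_{t+1,k}$, using a valid window, a sample size $N_{t,k}$, and a smoothing parameter $\Theta_{t,k}$. It then sets
$$\bar T_{t+1}:=\frac1K\sum_k\widehat T_{t+1,k},\qquad\widehat\rho_{t+1}:=\bar T_{t+1}\sharp\widehat\rho_t.$$
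The parameters may depend on the past $\mathcal F_t$. As in [8], we assume that parameters and optimizers are selected measurably.

Fix $\beta>0$. The analysis in [8, Lemma 3.11, Setting 3.12, Theorems 4.8 and 4.10] supplies lower thresholds for the three parameters. The threshold for $R_t$ does not depend on the windows, and for the kernel estimator the threshold for $\Theta_{t,k}$ does not depend on $N_{t,k}$. The proof of [8, Theorem 3.13] applies whenever the parameters meet or exceed these thresholds. Its Step 1 gives
$$\mathbb E\,\mathcal W_2(\nu_{t,k},\nu_k)^2\le4(t+1)^{-2(1+\beta)},\qquad\text{where }\nu_{t,k}:=\widehat T_{t+1,k}\sharp\widehat\rho_t.\tag{4.2}$$
We call a parameter choice *accurate* if it meets the thresholds and, enlarging $R_t$ if necessary, satisfies $\widehat\rho_t(B_{R_t})\ge t/(t+1)$. Then $\mathrm{TV}(\widehat\mu_t,\widehat\rho_t)\to0$.

### 4.2. The two orders of limits

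In both lemmas, $\mu,\nu\in\mathcal M$ and a valid window are fixed.

**Lemma 4.1** (Large samples at a fixed bandwidth). *The kernel estimator satisfies*
$$\lim_{\theta\to\infty}\limsup_{N\to\infty}\mathbb E\,\mathrm{TV}(\widehat T_\theta\sharp\mu,\nu)=0.$$

*Proof of Lemma 4.1.* Let $T:=T^\mu_\nu$ and $\mathcal X:=\operatorname{supp}(\mu)$, and take the samples from two infinite i.i.d. sequences. Almost surely, $\widehat\pi\to[\mathrm{id},T]\sharp\mu$ weakly by Theorem 2.2. The true potential is feasible, so
$$\int\|\widehat T_\infty(x)-y\|^2\,\mathrm d\widehat\pi\le\int\|T(x)-y\|^2\,\mathrm d\widehat\pi\to0.$$
Thus $\frac1N\sum_i\|\widehat T_\infty(X_i)-T(X_i)\|^2\to0$. All these maps are $b$-Lipschitz. It follows that $\widehat T_\infty\to T$ uniformly on $\mathcal X$, and that $\nabla\widehat T_\infty\to\nabla T$ weakly-$*$ in $L^\infty(\mathcal X)$.

Fix an interior point $x$ of $\mathcal X$. Then
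$$\limsup_{N\to\infty}\big\|\nabla\widehat T_\theta(x)-(\Psi_\theta*\nabla T)(x)\big\|\le b\int_{\mathbb R^d\setminus\mathcal X}\Psi_\theta(x-y)\,\mathrm dy.$$
As $\theta\to\infty$, the right-hand side vanishes and $(\Psi_\theta*\nabla T)(x)\to\nabla T(x)$. Also, $\|\widehat T_\theta-\widehat T_\infty\|_\infty\le b\sqrt d/\theta$, and $f_\nu$ is continuous at $T(x)$, which is an interior point of $\operatorname{supp}(\nu)$. Hence, in the iterated limit,
$$f_\nu(\widehat T_\theta(x))\det\nabla\widehat T_\theta(x)\to f_\nu(T(x))\det\nabla T(x)=f_\mu(x).$$
The claim follows by applying Fatou's lemma twice to the expectation of
$$1-\mathrm{TV}(\widehat T_\theta\sharp\mu,\nu)=\int\min\big\{f_\mu,\ (f_\nu\circ\widehat T_\theta)\det\nabla\widehat T_\theta\big\}.\qquad\square$$

**Lemma 4.2** (Vanishing smoothing at a fixed sample). *For every sample and a.e. $x$,*
$$\nabla\widehat T_\infty(x)=aI+(b-a)P(x),$$
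*where $P(x)$ is an orthogonal projection. For both smoothed estimators, $\nabla\widehat T_\theta\to\nabla\widehat T_\infty$ in $L^2_{\mathrm{loc}}$ as $\theta\to\infty$.*

*Proof of Lemma 4.2.* Write $g(x):=\widehat T_\infty(x)-ax$. If a maximizer in (4.1) has support $S$, then $g(x)$ lies in the affine hull of $(g_i)_{i\in S}$, and optimality gives
$$\Big\langle g_i-g_{i'},\ x-\frac{g(x)}{b-a}\Big\rangle=v_{i'}-v_i\qquad\forall i,i'\in S.$$
Let $P_S$ be the orthogonal projection onto the span of these differences $g_i-g_{i'}$. If $x$ and $x'$ admit maximizers with the same support $S$, then
$$g(x)-g(x')=(b-a)P_S(x-x').$$
Hence $\mathbb R^d$ is covered by finitely many closed sets, on each of which $g$ is affine with linear part $(b-a)P_S$. Differentiating at density points proves the first claim.

The second claim is an instance of Visintin's principle [23] that weak convergence to extreme points is strong. Let $P_\theta:=(\nabla\widehat T_\theta-aI)/(b-a)$. Then $0\preceq P_\theta\preceq I$, and uniform convergence of the maps gives $P_\theta\to P$ weakly-$*$. Since $P_\theta^2\preceq P_\theta$ and $P^2=P$,
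$$\operatorname{tr}\big((P_\theta-P)^2\big)\le\operatorname{tr}\big((I-2P)(P_\theta-P)\big).$$
The integral of the right-hand side over any ball tends to zero. $\square$

### 4.3. Convergence and failure of the stochastic densities

**Theorem 4.3** (Densities of the stochastic iterates). *For all inputs in $\mathcal M$ and every initial measure as above, the following statements hold.*

*(i) Use the kernel estimator with any valid windows. Choose $\Theta_{t,k}$ sufficiently large, and then $N_{t,k}$ sufficiently large. This gives accurate parameters for which, almost surely, $(\widehat\mu_t)$ is precompact in total variation and its accumulation points are fixed-points of $G$. If the fixed-point is unique, the densities (1.2) converge in $L^1$ to the density of the barycenter.*

*(ii) Use either estimator with valid windows satisfying $a\le\frac12$ and $b\ge2K$. Choose $R_t$ and $N_{t,k}$ in any accurate way, and then $\Theta_{t,k}$ sufficiently large. Almost surely, $(\widehat\mu_t)$ does not converge in total variation.*

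*(iii) If the windows in (ii) are chosen sufficiently wide at each iteration, then almost surely $\mathrm{TV}(\widehat\mu_t,\sigma)\to1$ for every absolutely continuous probability measure $\sigma$.*

*Proof of Theorem 4.3.* Since $\mathrm{TV}(\widehat\mu_t,\widehat\rho_t)\to0$, it suffices to treat $(\widehat\rho_t)$. We have $\widehat\rho_{t+1}=G_{\boldsymbol\nu_t}(\widehat\rho_t)$ with $\nu_{t,k}$ as in (4.2). That bound gives $\sum_t\mathcal W_2(\nu_{t,k},\nu_k)<\infty$ a.s.

For (i), Lemma 4.1 lets us choose first $\Theta_{t,k}$ and then $N_{t,k}$, both above their thresholds, so that
$$\mathbb E\big[\mathrm{TV}(\widehat T_{t+1,k}\sharp\widehat\mu_t,\nu_k)\mid\mathcal F_t\big]\le(t+1)^{-2}.$$
These distances are then summable a.s. Pushforwards do not increase total variation, so $\mathrm{TV}(\nu_{t,k},\nu_k)\to0$ a.s. Almost every run therefore satisfies Setting 3.1, and Theorem 3.6 applies.

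For (ii), let $(a_{t,k},b_{t,k})$ be the windows, and let $P_{t,k}$ be the projection fields of the unsmoothed estimators. Let $F_t$ be the set of $x\in B_{R_t}$ such that
$$\big\|\nabla\widehat T_{t+1,k}(x)-a_{t,k}I-(b_{t,k}-a_{t,k})P_{t,k}(x)\big\|\le a_{t,k}/2\qquad\forall k.$$
By Lemma 4.2 and dominated convergence, $\mathbb E[\widehat\mu_t(F_t^c)\mid\mathcal F_t]\le(t+1)^{-2}$ for all sufficiently large $\Theta_{t,k}$. Hence $\widehat\rho_t(F_t)\to1$ a.s.

The average of the unsmoothed Jacobians has norm at most $\frac12$ where all $P_{t,k}$ vanish, and norm at least $2$ elsewhere. Therefore
$$\|\nabla\bar T_{t+1}(x)\|\notin\big(\tfrac34,\tfrac74\big)\qquad\text{for a.e. }x\in F_t.\tag{4.3}$$
Fix a run with these properties, and suppose that $\widehat\rho_t\to\mu$ in total variation. The second moments are bounded, so $\mu\in\mathcal P_{2,\mathrm{ac}}$. Apply Lemma 3.4 with
$$Y^t\sim\widehat\rho_t,\qquad X^t=\bar T_{t+1}(Y^t),\qquad H^t=\nabla\bar T_{t+1}(Y^t).$$
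Any limit in law satisfies $X=Y$ and $\mathbb E[H\mid Y]\preceq I$. We also have $\det H^t=f_{\widehat\rho_t}(Y^t)/f_{\widehat\rho_{t+1}}(X^t)$. The identification of $\Gamma$ in Lemma 3.4 applies to both numerator and denominator, so $\det H=1$. Since $\mathbb E\operatorname{tr}H\le d$, the equality case of the AM–GM inequality forces $H=I$. This contradicts (4.3).

For (iii), choose $R_t$ first, and use one window $(a_t,b_t)$ that is valid for all $k$. In (4.1) we have $\|g_i\|\le u_0(\nu_k)+R_t$, and the same bound holds for $\|\widehat T_\infty(x)-a_tx\|$. The divergence theorem and Lemma 4.2 give, for every sample,
$$(b_t-a_t)\,\big|\{x\in B_{R_t}:P_{t,k}(x)\ne0\}\big|\le\big(u_0(\nu_k)+R_t\big)\operatorname{area}(\partial B_{R_t}).$$
The density of $\widehat\mu_t$ is bounded. Before drawing the samples, we can therefore widen the window so that
$$\widehat\mu_t(P_{t,k}\ne0\text{ for some }k)\le\frac1{t+1},\qquad(2a_t)^d|B_{R_t}|\le\frac1{t+1}.$$
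Choose $N_{t,k}$ and $\Theta_{t,k}$ as in (ii), and let $E_t$ be the subset of $F_t$ on which all $P_{t,k}$ vanish. There $\|\nabla\bar T_{t+1}\|\le2a_t$. Consequently, almost surely,
$$|\bar T_{t+1}(E_t)|\le\frac1{t+1},\qquad\widehat\rho_{t+1}\big(\bar T_{t+1}(E_t)\big)=\widehat\rho_t(E_t)\to1.$$
Every absolutely continuous $\sigma$ gives these sets vanishing mass, which proves (iii). $\square$

**Remark 4.4.** *The parameter choices in Theorem 4.3 are not explicit, and they may exceed the thresholds of [8]. We do not determine what happens when all parameters equal those thresholds. The theorem shows that no increase in $L^2$ accuracy of the estimated maps can by itself ensure convergence of (1.2). By Theorem 3.6, it suffices to add one requirement to [8, Assumption 3.4]: that the pushforward $\widehat T\sharp\mu$ be consistent for $\nu$ in total variation.*
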